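# CONVEXIFYING A POLYNOMIAL INEQUALITY WHEN THE REDUCED HESSIAN IS SEMIDEFINITE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ be a polynomial in $n\ge2$ variables such that $K=\{g\le0\}$ is nonempty, compact, and convex, and $\nabla g\ne0$ wherever $g=0$. If the reduced Hessian of $g$ is positive definite on the boundary of $K$, it is known that $gh$ is convex on $K$ for some positive polynomial $h$. We determine what happens without this curvature assumption. A positive *rational* multiplier always makes $g$ convex on $\mathbb R^n$. A *polynomial* multiplier exists if $n\le3$, and in any dimension if the complex projective hypersurface defined by $g$ is nonsingular. It gives convexity on any prescribed ball, and on all of $\mathbb R^n$ when the leading form of $g$ is positive definite. The bound on the dimension is sharp: for every $n\ge4$ there is a $g$ of degree eight for which $K$ cannot be described by finitely many polynomials that are convex on $K$. The proofs use a necessary and sufficient condition for convexification by a finite penalty.

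**Key words.** augmented Hessian, reduced Hessian, convex polynomial, convexification, semialgebraic convex set

**AMS subject classifications.** 90C25, 14P10, 52A20, 26B25

## 1. Introduction.

Much of convex programming requires the constraint functions to be convex, and not only the feasible set. A standard way to close this gap is to add a quadratic penalty. At a point where $g=0$, the Hessian of $g+\frac12\rho g^2$ is the augmented Hessian $H+\rho A^TA$, with $H=\nabla^2g$ and $A=\nabla g^T$. Its behavior is governed by the following theorem. Part (a) is due to Finsler [8], and part (b) to Anstreicher and Wright [1].

THEOREM 1.1. *Let $H$ be symmetric, and let the columns of $Z$ be a basis for the null space of $A$.*

(a) *If $Z^THZ\succ0$, then $H+\rho A^TA\succ0$ for all large $\rho$.*

(b) *If $Z^THZ\succeq0$, then $H+\rho A^TA\succeq0$ for some finite $\rho$ if and only if $Z^THZy=0$ implies $HZy=0$.*

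Throughout the paper, $n\ge2$ and $g$ is a real polynomial satisfying

$$K=\{x\in\mathbb R^n: g(x)\le0\}\ \text{ is nonempty, compact, and convex},\qquad \nabla g\ne0\ \text{ on }\{g=0\}. \tag{1.1}$$

We call such a $K$ a *smooth algebraic convex body*. Can it be described by a convex polynomial?

Convexity of $K$ forces the reduced Hessian $Z^THZ$ to be positive semidefinite on the boundary. When it is positive definite, a polynomial multiplier makes $g$ convex on $K$. This is a basic step in the work of Helton and Nie on semidefinite representations [9]. When it is singular, Theorem 1.1(b) shows that a penalty can fail. Polynomial approximation does not immediately help either, because a singular Hessian leaves no margin for error.

We obtain the following answers under (1.1). They are stated formally in Theorem 4.4.

1. There is always a rational function $h$, defined and positive on $\mathbb R^n$, such that $gh$ is convex on $\mathbb R^n$.
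2. If $n\le3$, or if the complex projective hypersurface defined by $g$ is nonsingular, then a polynomial multiplier gives convexity on any prescribed ball containing $K$. If in addition the leading form of $g$ is positive definite, the ball can be replaced by $\mathbb R^n$.
3. For every $n\ge4$, some smooth algebraic convex body has no description by finitely many polynomial inequalities, of any degrees, whose polynomials are convex on the body.

The obstruction in the third statement comes from the null-space condition in Theorem 1.1(b). For a polynomial this condition is an algebraic identity, so it continues to hold at complex points. In our example it forces the gradient to be constant along a complex line. That line joins a real boundary point to a complex singular point, where the gradient must vanish.

## 2. Related work and applications.

Lasserre [13] showed that, under Slater's condition and a nondegeneracy assumption like (1.1), the KKT conditions characterize optimality over a convex set even if its description is nonconvex. Other results, such as the attainment theorem of [2] and the global error bounds of [14], are specific to convex polynomials. It is therefore natural to ask which convex sets such polynomials describe.

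The oldest form of convexification replaces a function $f$ by $\phi\circ f$ with $\phi$ increasing. This is Fenchel's problem of level sets; see [7, 11, 5, 16, 4]. Quasiconvex quadratic forms can be convexified in this way [5]. Section 5 gives a quasiconvex quartic that cannot.

The closest result to ours is that of Helton and Nie [9]. Under positive-curvature hypotheses, they multiply defining polynomials by positive polynomials to obtain definite Hessians on the feasible set. We remove the curvature hypothesis from this convexification step for a single smooth constraint, and show the limits of doing so. We make no claim about semidefinite representability. Kurdyka and Spodzieja [12] convexify *positive* polynomials by multiplying by high powers of $1+\|x\|^2$, and we use their idea to control behavior at infinity.

Smooth convex defining functions exist without any curvature hypothesis, since the Minkowski gauge provides one near the boundary. Herbig and McNeal [10] give several constructions, and we follow them in correcting a defining function by a multiple of its square. The difficulty here is to keep the function rational or polynomial. The device of integrating a power of a polynomial, used in Lemma 4.3, was suggested by integral formulas for quasi-invariants of the symmetric group [6].

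## 3. Notation and background.

"Smooth" means $C^\infty$. The letters $c$ and $C$ denote positive constants whose values may change. A rational function is *regular* if it can be written with a denominator that has no real zeros. The *leading form* of a polynomial is its homogeneous part of highest degree.

By (1.1), the interior of $K$ is $\{g<0\}$, and the boundary $\Gamma=\{g=0\}$ is a connected real analytic manifold. We translate so that $g(0)<0$, and fix $R$ with $K\subset\{\|x\|<R\}$. No line lies in $\Gamma$, so every line meets $\Gamma$ in a finite set. In particular $\Gamma$ contains no segment, and distinct points of $\Gamma$ have distinct tangent hyperplanes.

Define

$$T=\{(x,u): x\in\Gamma,\ \nabla g(x)^Tu=0,\ \|u\|=1\},\qquad \kappa(x,u)=\big(u^T\nabla^2g(x)u\big)^{1/2}.$$

The square root is real because $g\ge0$ on every tangent hyperplane. Let $\Sigma$ be the set of $x\in\Gamma$ at which the reduced Hessian is singular, that is, at which $\kappa(x,u)=0$ for some $u$.

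A smooth function $\Phi$ that vanishes on $\Gamma$ can be written near $\Gamma$ as $gk$ with $k$ smooth. For $(x,u)\in T$ we then have

$$\nabla\Phi=k\nabla g,\qquad D\Phi[u]=0,\qquad D^2\Phi[u,u]=k\kappa^2. \tag{3.1}$$

We also put

$$s(x)=x^T\nabla g(x),\qquad \nu(x)=\frac{\nabla g(x)}{s(x)},\qquad w(x)=\big(s(x),\nabla g(x)\big)\in\mathbb R^{n+1}.$$

The polynomial $s$ is positive on $\Gamma$, and $w(x)$ is a vector of homogeneous coordinates for the tangent hyperplane at $x$. The gauge $\mu(x)=\inf\{t>0:x\in tK\}$ is convex. The implicit function theorem, applied to $g(x/\mu)=0$, shows that $\mu$ is smooth away from the origin and that $\nabla\mu=\nu$ on $\Gamma$.

The following facts are standard.

*Result 1* (Łojasiewicz inequality [3, section 2.6]). Let $a$ and $b$ be continuous semialgebraic functions on a compact semialgebraic set. If $a=0$ wherever $b=0$, then $|a|^N\le C|b|$ for some positive integer $N$.

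*Result 2* [3, section 2.6]. A continuous semialgebraic function on a closed semialgebraic set has at most polynomial growth.

*Result 3* [3, section 2.8]. Polynomial maps do not increase the dimension of a semialgebraic set. A semialgebraic set has the same dimension as its real Zariski closure.

*Result 4* [3, Theorem 4.5.1]. Suppose that an irreducible real polynomial has a real zero at which its gradient is nonzero. Then it divides every polynomial that vanishes on its real zero set.

*Result 5* [15, Chapter 2]. The image of a complex algebraic set under a polynomial map has the same closure in the Euclidean and Zariski topologies.

## 4. Convexification by a multiplier.

We first illustrate why a penalty alone is not enough. Consider

$$g(x)=x_1^4+x_2^4-(1+x_1/2)^4,\qquad K=\{x:\|x\|_4\le1+x_1/2\}. \tag{4.1}$$

This polynomial satisfies (1.1). At the boundary point $(0,1)$,

$$H=\begin{pmatrix}-3&0\\0&12\end{pmatrix},\qquad A=\begin{pmatrix}-2&4\end{pmatrix},\qquad Z=\begin{pmatrix}2\\1\end{pmatrix}.$$

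Here $Z^THZ=0$ and $HZ\ne0$, so $g+\rho g^2$ is nonconvex near this point for every $\rho$. To succeed we must change the length of the gradient along the boundary. The next subsection identifies which lengths work.

### 4.1. Preliminaries.

Call a smooth scalar or vector function $\psi$, defined near $\Gamma$, *admissible* if

$$\|D\psi(x)[u]\|+\|D^2\psi(x)[u,u]\|\le C\kappa(x,u)\qquad\text{for all }(x,u)\in T. \tag{4.2}$$

Since $\kappa$ is bounded, (3.1) shows that admissibility depends only on the values of $\psi$ on $\Gamma$. By the chain rule, a smooth function of admissible functions is admissible.

THEOREM 4.1. *Assume* (1.1). *Let $h$ be smooth and positive near $\Gamma$, and let $F=gh$. The following are equivalent.*

(a) *The vector function $h\nabla g$ is admissible.*

(b) *There are constants $\sigma,\bar\rho\ge0$ such that, for each $\rho\ge\bar\rho$, the function*

$$F_\rho=F+(\rho+\sigma\|x\|^2)F^2$$

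*satisfies $\nabla^2F_\rho\succeq F^2I$ in some neighborhood of $\Gamma$.*

(c) *There is a smooth function that vanishes on $\Gamma$, has gradient $h\nabla g$ on $\Gamma$, and has a positive semidefinite Hessian in a neighborhood of $\Gamma$.*

*Proof.* Clearly (b) implies (c).

Let $\Phi$ be as in (c), let $(x,u)\in T$, and put $H=\nabla^2\Phi(x)$. Since $H\succeq0$, (3.1) gives

$$\|Hu\|^2\le\|H\|\,u^THu\le C\kappa^2.$$

The function $e(y)=u^T\nabla^2\Phi(y)u$ is nonnegative on a ball of fixed radius about $x$. Its first two derivatives are bounded there, uniformly in $(x,u)$. Thus, for a sufficiently large constant $M$,

$$0\le e\big(x-\nabla e(x)/M\big)\le e(x)-\|\nabla e(x)\|^2/(2M).$$

Hence $\|\nabla e(x)\|\le C\kappa$. Now $Hu=D(\nabla\Phi)[u]$ and $\nabla e(x)=D^2(\nabla\Phi)[u,u]$, so $\nabla\Phi$ is admissible. It agrees with $h\nabla g$ on $\Gamma$, which proves (a).

Finally assume (a), so that $\nabla F$ is admissible. Write a point near $\Gamma$ as $y=x+tv$, where $x\in\Gamma$ and $v$ is the outer unit normal at $x$. Decompose an arbitrary vector as $\xi=u+\alpha v$ with $u\perp v$, and put $k=(u^T\nabla^2F(x)u)^{1/2}$. By (3.1), (4.2), and homogeneity,

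$$\|\nabla^2F(x)u\|\le Ck,\qquad |D^3F(x)[u,u,v]|\le Ck\|u\|.$$

With $\beta=|\alpha|+|t|\,\|\xi\|$, Taylor expansion in $t$ gives

$$\xi^T\nabla^2F(y)\xi\ge k^2-Ck\beta-C\beta^2\ge-C\beta^2.$$

We also have $|t|\le C|F(y)|$ and $\nabla F(y)^T\xi=\alpha\|\nabla F(x)\|+O(|t|\,\|\xi\|)$. Consequently there is a $\gamma>0$ such that

$$\nabla^2F\succeq-\gamma\,(\nabla F\nabla F^T+F^2I)\qquad\text{near }\Gamma. \tag{4.3}$$

Let $m=\rho+\sigma\|y\|^2$. At the point $y$,

$$\nabla^2F_\rho=(1+2mF)\nabla^2F+2m\nabla F\nabla F^T+4\sigma F\,(y\nabla F^T+\nabla Fy^T)+2\sigma F^2I.$$

Close enough to $\Gamma$ we have $\|y\|\le R$ and $0\le1+2mF\le2$. The third term is then bounded below by $-\sigma F^2I-16\sigma R^2\nabla F\nabla F^T$. Using (4.3),

$$\nabla^2F_\rho\succeq(\sigma-2\gamma)F^2I+(2\rho-2\gamma-16\sigma R^2)\nabla F\nabla F^T.$$

Thus (b) holds with $\sigma=2\gamma+1$ and $\bar\rho=\gamma+8\sigma R^2$. □

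For $\psi=\nabla F$ and $H=\nabla^2F$, the bound on the first term in (4.2) says that $Z^TH^2Z\preceq C\,Z^THZ$ along $\Gamma$. This is a uniform version of the condition in Theorem 1.1(b). The bound on the second term is a further requirement. For example, $g=x_1^4+x_2^2-1$ and $h=1+x_1^2$ satisfy the first bound but violate the second at $(0,1)$.

We next pass from a neighborhood of the boundary to larger sets.

LEMMA 4.2. *Assume* (1.1). *Let $h_0$ be a regular rational function, positive on $\Gamma$, such that $h_0\nabla g$ is admissible.*

(a) *For each closed ball $B\supseteq K$ there is a regular rational function $h$, positive on $B$, such that $\nabla^2(gh)\succeq cg^2I$ on $B$. If $h_0$ is a polynomial, then $h$ can be taken to be a polynomial.*

(b) *There is a regular rational function $h$, positive on $\mathbb R^n$, such that $\nabla^2(gh)\succ0$ on $\mathbb R^n\setminus\Gamma$. If $h_0$ is a polynomial and the leading form of $g$ is positive definite, then $h$ can be taken to be a polynomial.*

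*Proof.* Apply Theorem 4.1(b) to $gh_0$, and call the resulting function $F_0$. The quotient $F_0/g$ is regular, equals $h_0$ on $\Gamma$, and is a polynomial if $h_0$ is. Choose a shell $U=\{|\mu-1|\le\delta\}$ on which $F_0/g>0$ and $\nabla^2F_0\succeq cg^2I$.

Let $\chi$ be smooth, convex, and nondecreasing, with $\chi=0$ on $(-\infty,1]$ and $\chi>0$ on $(1,\infty)$. For $\epsilon,M>0$ the function

$$b(x)=\epsilon(\|x\|^2-R^2)+M\chi(\mu(x))$$

is smooth and strongly convex on $\mathbb R^n$, and $b<0=F_0$ on $\Gamma$. Take $\epsilon$ small and then $M$ large, so that $b>F_0$ on both boundary components of $U$.

Let $\omega$ be a smooth convex function with $\omega(t)=|t|$ for $|t|\ge\eta$. On $U$ define the smoothed maximum

$$\widetilde F=\tfrac12\big(F_0+b+\omega(F_0-b)\big).$$

Since $|\omega'|\le1$ and $\omega''\ge0$, its Hessian dominates a convex combination of $\nabla^2F_0$ and $\nabla^2b$. For small $\eta$, it equals $F_0$ near $\Gamma$ and equals $b$ near the boundary of $U$. Extend it by $b$ outside $U$. Then $\widetilde F$ is smooth, and $\nabla^2\widetilde F\succeq cg^2I$ on $B$.

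The function $(\widetilde F-F_0)/g^4$ extends smoothly by zero across $\Gamma$. Approximate it in $C^2(B)$ by a polynomial $P$. For every smooth $e$,

$$\|\nabla^2(g^4e)\|\le Cg^2\|e\|_{C^2(B)}\qquad\text{on }B. \tag{4.4}$$

A sufficiently accurate approximation therefore makes $F_1=F_0+g^4P$ satisfy $\nabla^2F_1\succeq cg^2I$ on $B$.

Put $h=F_1/g$. Every line meets $\Gamma$ in a finite set, so $F_1$ is strictly convex on $B$. As it vanishes on $\Gamma$, it is negative in the interior of $K$ and positive on $B\setminus K$. Also $h=h_0>0$ on $\Gamma$. Hence $h>0$ on $B$, which proves (a).

For (b), construct $F_1$ with $B=\{\|x\|\le3R\}$. We need a function $E$, equal to $g^4$ times a regular rational function, such that

$$E\ge c,\qquad\|\nabla E\|\le\frac{CE}{\|x\|},\qquad\|\nabla^2E\|\le\frac{CE}{\|x\|^2}\qquad\text{for }\|x\|\ge R. \tag{4.5}$$

If the leading form of $g$ is positive definite, take the polynomial $E=g^4$. Otherwise take

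$$E=\frac{g^4}{g^4+(1+\|x\|^2)^{-j}}.$$

By Result 2, $1/g$ has polynomial growth on $\{\|x\|\ge R\}$. For large $j$, the function $g^{-4}(1+\|x\|^2)^{-j}$ and its first two derivatives are therefore $O(\|x\|^{-2})$ on that set, and (4.5) follows.

Let $J=E\cdot(\|x\|/2R)^{2N}$. For $\|x\|\ge R$, put $v=x/\|x\|$. By (4.5),

$$\|x\|\nabla\log J=2Nv+O(1),\qquad \|x\|^2\nabla^2\log J\succeq2N(I-2vv^T)-CI,$$

with constants independent of $N$. Since $\nabla^2J/J=\nabla^2\log J+\nabla\log J\,(\nabla\log J)^T$, we obtain

$$\frac{\|x\|^2}{J}\nabla^2J\succeq(2N-C)I+(2N^2-4N)vv^T\succeq I$$

for large $N$.

Now consider $F_1+J$ in three regions.

- For $\|x\|\le R$, the estimate (4.4) gives $\|\nabla^2J\|\le CN^24^{-N}g^2$. This is dominated by $\nabla^2F_1$ for large $N$.
- For $R\le\|x\|\le3R$, both Hessians are positive definite.
- For $\|x\|\ge3R$, we have $\nabla^2J\succeq c\|x\|^{-2}(\|x\|/2R)^{2N}I$. For large $N$ this lower bound exceeds $\|\nabla^2F_1\|$, which has polynomial growth by Result 2.

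Thus $\nabla^2(F_1+J)\succ0$ off $\Gamma$. The multiplier $h=(F_1+J)/g$ is positive by the argument used in (a). □

Theorem 4.1, applied to the convex function $\mu-1$, shows that

$$\nu=\nabla g/s\quad\text{is admissible}. \tag{4.6}$$

The multiplier $1/s$ is homogeneous of degree $-1$ in $w$, which no nonzero polynomial in $w$ can be. The next lemma constructs a polynomial that has this homogeneity to high order along $w(\Sigma)$.

LEMMA 4.3. *Assume* (1.1), *and let $W\subseteq\mathbb R^{n+1}$ be the real Zariski closure of $w(\Sigma)$. If $W$ contains no line through the origin, then there is a polynomial $h_0$, positive on $\Gamma$, such that $h_0\nabla g$ is admissible.*

*Proof.* Let $Q\ge0$ be a polynomial whose real zero set is $W$. On $T$, the function $Q(w(x))$ vanishes wherever $\kappa(x,u)$ does. By Result 1 there is an $N\ge2$ with

$$Q(w(x))^{N-1}\le C\kappa(x,u)\qquad\text{on }T. \tag{4.7}$$

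Define the polynomial

$$h_0(x)=\int_0^1Q\big(\tau w(x)\big)^N\,d\tau. \tag{4.8}$$

For $x\in\Gamma$ the vector $w(x)$ is nonzero, and $Q$ does not vanish identically on the line it spans. Hence $h_0(x)>0$.

Near $\Gamma$ we have $w=s\,(1,\nu)$. The substitution $\zeta=\tau s$ gives

$$s\,h_0=\Psi(s,\nu),\qquad\text{where}\quad\Psi(s,\nu)=\int_0^sQ(\zeta,\zeta\nu)^N\,d\zeta.$$

The partial derivatives of $\Psi$ with respect to its first argument satisfy

$$\Psi_s=Q(w)^N,\qquad\Psi_{ss}=O\big(Q(w)^{N-1}\big).$$

Both are $O(\kappa)$ by (4.7).

Expand $D(sh_0)[u]$ and $D^2(sh_0)[u,u]$ by the chain rule. Every term contains one of the factors $\Psi_s$, $\Psi_{ss}$, $D\nu[u]$, or $D^2\nu[u,u]$, and its remaining factors are bounded. In view of (4.6), every term is $O(\kappa)$. So $sh_0$ is admissible, and so is $h_0\nabla g=(sh_0)\,\nu$. □

### 4.2. The main theorem.

Let $d=\deg g$, and let $\tilde g(x_0,x)=x_0^dg(x/x_0)$. The complex projective hypersurface defined by $g$ is *nonsingular* if $\nabla\tilde g$ has no zero in $\mathbb C^{n+1}\setminus\{0\}$.

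THEOREM 4.4.

(a) *If $g$ satisfies* (1.1), *then there is a regular rational function $h$, positive on $\mathbb R^n$, such that $gh$ is convex on $\mathbb R^n$.*

(b) *Suppose that $g$ satisfies* (1.1) *and at least one of the following conditions:*

- (i) *$n\le3$;*
- (ii) *$\dim\Sigma\le1$;*
- (iii) *the complex projective hypersurface defined by $g$ is nonsingular.*

*Then for every closed ball $B\supseteq K$ there is a polynomial $h$, positive on $B$, such that $gh$ is convex on $B$. If the leading form of $g$ is positive definite, the same holds with $\mathbb R^n$ in place of $B$.*

(c) *For every $n\ge4$ there is a polynomial $g$ of degree eight, with positive definite leading form and satisfying* (1.1), *such that no nonzero polynomial vanishing on $\Gamma$ is convex on $K$. For this $g$, there is no representation $K=\{F_1\le0,\dots,F_m\le0\}$ by polynomials $F_i$ that are convex on $K$.*

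*Proof of* (a) *and* (b). The rational function $h_0=s/(s^2+g^2)$ is regular, because $s>0$ where $g=0$. It equals $1/s$ on $\Gamma$. Part (a) follows from (4.6) and Lemma 4.2(b).

For (b), by Lemmas 4.2 and 4.3 it suffices to show that $W$ contains no line through the origin.

Suppose that (ii) holds. Then $\dim W\le1$ by Result 3. A line contained in $W$ is an irreducible component of $W$. It must contain infinitely many points of $w(\Sigma)$, since $w(\Sigma)$ is Zariski dense in $W$. If this line passed through the origin, infinitely many points of $\Gamma$ would have the same tangent hyperplane, which is impossible.

Next we show that (i) implies (ii). The set $\Sigma$ is the zero set on $\Gamma$ of the polynomial

$$\det\begin{pmatrix}\nabla^2g&\nabla g\\\nabla g^T&0\end{pmatrix}.$$

At a point of $K$ farthest from the origin, $\Gamma$ is internally tangent to a sphere, so the reduced Hessian is positive definite there. Thus $\Sigma$ is a proper analytic subset of the connected manifold $\Gamma$, and $\dim\Sigma\le n-2$.

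Finally suppose that (iii) holds, and let $V\subset\mathbb C^n$ be the complex zero set of $g$. By homogeneity, $\|\nabla\tilde g(z)\|\ge c\|z\|^{d-1}$ on $\mathbb C^{n+1}$. Euler's identity gives $\nabla\tilde g(1,x)=(-s(x),\nabla g(x))$ for $x\in V$, so $\|w\|\ge c$ on $V$. By Result 5, some complex polynomial vanishes on $w(V)$ and equals $1$ at the origin. Taking real parts of its coefficients gives a real polynomial that vanishes on $w(\Gamma)$ and equals $1$ at the origin. Therefore $0\notin W$. □

### 4.3. The obstruction in dimension four and higher.

We now prove Theorem 4.4(c). Write $x=(x_1,x_2,x_3,y)$ with $y=(x_4,\dots,x_n)$, and let $r^2=x_1^2+x_2^2$. Define

$$G=r^4+6r^2x_3^2+x_3^4+(y^Ty)^2+y^Ty-2,\qquad\Delta=r^2-x_3^2,\qquad q=1+\sum_{j=1}^nx_j^4,$$

and, for a small $\epsilon>0$,

$$g=qG+\epsilon\Delta^4. \tag{4.9}$$

This polynomial has degree eight, and its leading form is positive definite.

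*Step 1: $g$ satisfies* (1.1). The Hessian of $G$ is block diagonal. Its $y$-block is at least $2I$. The other block has eigenvalues

$$12(r+x_3)^2,\qquad12(r-x_3)^2,\qquad4r^2+12x_3^2,$$

where the first two belong to the $(r,x_3)$-plane and the third to the angular direction. Hence $G$ is convex, and $\{G\le0\}$ is a compact convex set containing $K$.

Since $\Delta^2=(r+x_3)^2(r-x_3)^2$, on this set we have

$$\nabla^2G\succeq c\Delta^2I,\qquad\|\nabla^2(\Delta^4/q)\|\le C\Delta^2.$$

Fix $\epsilon$ so small that $\Phi=g/q=G+\epsilon\Delta^4/q$ is convex on $\{G\le0\}$. Then $K=\{\Phi\le0\}$ is compact and convex. As $\Phi(0)=-2$, the gradient of $\Phi$ is nonzero wherever $\Phi=0$, and the same is true of $g$.

Now let $F$ be a polynomial that vanishes on $\Gamma$ and is convex on $K$. By continuity, $\nabla^2F\succeq0$ on $\Gamma$. Let $e$ be the first coordinate vector of $\mathbb R^{n-3}$, and consider the complex line

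$$z(\tau)=(\tau,\ i\tau,\ 0,\ e),\qquad\tau\in\mathbb C.$$

Along this line, $G=\Delta=g=0$ and $q=2+2\tau^4$. The point $a=z(0)$ is real and lies in $\Gamma$.

*Step 2: $\nabla F$ is constant on the line.* Let $x$ be a real point with $G(x)=\Delta(x)=0$. It lies in $\Gamma$, and the first two derivatives of $\Phi$ and $G$ agree at $x$. Put $u(x)=(x_1,x_2,-x_3,0)$. Direct calculation gives

$$\nabla G^Tu=4(r^4-x_3^4)=0,\qquad u^T\nabla^2G\,u=12\Delta^2=0.$$

So $u$ is tangent to $\Gamma$. Since $F$ is a smooth multiple of $\Phi$ near $\Gamma$, it follows that $u^T\nabla^2Fu=0$. Positive semidefiniteness now yields the null-space condition

$$\nabla^2F(x)\,u(x)=0. \tag{4.10}$$

Let $\varphi$ be the real analytic solution of $\varphi(t)^4+\varphi(t)^2=2-8t^4$ near $t=0$ with $\varphi(0)=1$. For small real $\alpha$ and $\beta$, the point

$$x=\big(\alpha^2-\beta^2,\ \ 2\alpha\beta,\ \ \alpha^2+\beta^2,\ \ \varphi(\alpha^2+\beta^2)\,e\big)$$

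satisfies $G=\Delta=0$. Thus (4.10) is an identity between convergent power series in $(\alpha,\beta)$, and it remains true for small complex $\alpha$ and $\beta$.

Choose $\beta=i\alpha$. Then $x=z(\tau)$ with $\tau=2\alpha^2$, and $u(x)=\tau z'(\tau)$. Therefore

$$\tau\,\frac{d}{d\tau}\nabla F(z(\tau))=0$$

for all small $\tau$. The polynomial $\nabla F(z(\tau))$ is consequently constant.

*Step 3: $\nabla F$ vanishes at a point of the line.* Choose $\tau_0$ with $\tau_0^4=-1$, and let $z_0=z(\tau_0)$. At this point $q=G=\Delta=0$, and

$$\nabla G=(0,0,0,6e),\qquad\nabla\Delta=2\tau_0\,(1,i,0,0).$$

These two vectors are independent. Both annihilate $z'=(1,i,0,0)$ under the bilinear pairing, whereas $\nabla q^Tz'=8\tau_0^3\ne0$. Hence $\xi_1=q$, $\xi_2=G$, and $\xi_3=\Delta$ are part of a holomorphic coordinate system at $z_0$. In these coordinates

$$g=\xi_1\xi_2+\epsilon\xi_3^4.$$

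So $\nabla g(z_0)=0$, and near $z_0$ the complex critical set of $g$ has codimension three.

Factor $g=g_1g_2$ over the reals, with $g_1$ irreducible and $g_1(a)=0$. Because $\nabla g(a)\ne0$, we have $g_2(a)\ne0$ and $\nabla g_1(a)\ne0$. The real zeros of $g_1$ lie in $\Gamma$, so $g_1$ divides $F$ by Result 4.

Since $g$ vanishes identically on the line and $g_2$ does not, $g_1$ vanishes on the line. In particular $g_1(z_0)=0$. Suppose that $g_2(z_0)=0$ as well. Then the critical set of $g$ would contain $\{g_1=g_2=0\}$, which has complex codimension at most two at $z_0$. This is impossible, so $g_2(z_0)\ne0$ and

$$\nabla g_1(z_0)=\nabla g(z_0)/g_2(z_0)=0.$$

As $F$ is a multiple of $g_1$, we conclude that $\nabla F(z_0)=0$.

*Step 4: conclusion.* Steps 2 and 3 give $\nabla F(a)=0$. By convexity, $F\ge F(a)=0$ on $K$. Also $F\le0$ on $K$, because $K$ is the convex hull of $\Gamma$. Hence $F$ is the zero polynomial.

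Finally, suppose that $K=\{F_1\le0,\dots,F_m\le0\}$, where zero polynomials have been discarded. At each point of $\Gamma$ some $F_i$ vanishes, so the product of the $F_i$ vanishes on $\Gamma$. Since $\Gamma$ is a connected analytic manifold, one $F_i$ vanishes on all of $\Gamma$. This $F_i$ cannot be convex on $K$. □

### 4.4. A corollary and an example.

The standing assumption (1.1) is necessary for a convex rational description. Theorem 4.4(a) therefore gives a complete characterization.

COROLLARY 4.5. *Let $n\ge2$. A compact subset of $\mathbb R^n$ with nonempty interior has the form $\{F\le0\}$, with $F$ a regular rational function convex on $\mathbb R^n$, if and only if it is a smooth algebraic convex body.*

*Proof.* Sufficiency is Theorem 4.4(a). Conversely, write $F=g/q$ with $q>0$. The function $F$ is not identically zero, so it is negative at some interior point of the set. By convexity its gradient is nonzero wherever $F=0$. Thus $g$ satisfies (1.1). □

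The construction in Lemma 4.3 can be quite explicit. In example (4.1), let $\alpha=(1+x_1/2)^3$ and $\beta=(x_1/2)^3$. On $\Gamma$ these are linear functions of $w$, since $s=4\alpha$ and $\partial g/\partial x_1=32\beta-2\alpha$. They satisfy the identity $(\alpha-\beta-1)^3=27\alpha\beta$. Take

$$h_0=\int_0^1\big[(\tau\alpha-\tau\beta-1)^3-27\tau^2\alpha\beta\big]^2\,d\tau.$$

The integrand equals $1$ at $\tau=0$, so $h_0>0$. It has at least a double zero at $\tau=1$, so the derivatives $\Psi_s$ and $\Psi_{ss}$ in the proof of Lemma 4.3 vanish on $\Gamma$. Hence $h_0\nabla g$ is admissible. The leading form of $g$ is positive definite, and Lemma 4.2 produces a convex polynomial on $\mathbb R^2$ that describes $K$.

### 4.5. A limiting property.

The obstruction also affects positively curved bodies. With $g$ from (4.9) and $\eta>0$, let

$$g_\eta=g+\eta q\|x\|^2,\qquad K_\eta=\{g_\eta\le0\}.$$

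The function $g_\eta/q=\Phi+\eta\|x\|^2$ is strongly convex on $\{G\le0\}$ and negative at the origin. So $g_\eta$ has degree eight, satisfies (1.1), and has a positive definite reduced Hessian on the boundary. By Theorem 4.4(b), $K_\eta$ has a convex polynomial description.

COROLLARY 4.6. *The least degree of a nonzero polynomial that is convex on $K_\eta$ and vanishes on its boundary tends to infinity as $\eta\downarrow0$.*

*Proof.* Otherwise there are such polynomials of bounded degree along a sequence $\eta\downarrow0$. Normalize their coefficient vectors and pass to a nonzero limit $F$. The interiors of the sets $K_\eta$ increase to the interior of $K$, and every point of $\Gamma$ is a limit of boundary points of $K_\eta$. Thus $F$ is convex on $K$ and vanishes on $\Gamma$, contradicting Theorem 4.4(c). □

## 5. Relationship to Fenchel's problem.

A multiplier preserves one sublevel set, while an increasing transformation preserves all of them. The second kind of convexification can fail already for a quartic in two variables. The mechanism is the classical one of [7, 11]: the required penalty parameter is not integrable across levels.

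PROPOSITION 5.1. *For all sufficiently small $\epsilon>0$, the polynomial*

$$f(x)=x_2+x_2^2+\epsilon x_1x_2+\epsilon^2x_1^2x_2+(x_1^2+x_2^2)^2$$

*is quasiconvex on $\mathbb R^2$, and its only stationary point is its minimizer. There is no strictly increasing function $\phi$ for which $\phi\circ f$ is convex. Nevertheless, for every $t>\min f$, the set $\{f\le t\}$ is a sublevel set of a convex polynomial.*

*Proof.* Subscripts denote partial derivatives. The Hessian form of $f$, evaluated on the tangent vector $(f_2,-f_1)$, is

$$S=f_2^2f_{11}-2f_1f_2f_{12}+f_1^2f_{22}.$$

Its linear part at the origin is $2\epsilon^2x_2-2\epsilon^2x_2=0$, and near the origin

$$S=12x_1^2+4x_2^2+O\big(\epsilon\|x\|^2+\|x\|^3\big).$$

There is therefore a disk about the origin, independent of small $\epsilon$, on which $f_2>0$ and on which $S>0$ except at the center. Outside this disk,

$$\nabla^2f\succeq\big(4\|x\|^2-C\epsilon(1+\|x\|)\big)I\succ0.$$

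It follows that the restriction of $f$ to any line has a positive second derivative at each of its stationary points. The only exception is the origin on the $x_1$-axis, where the restriction is $x_1^4$. Every stationary point of every restriction is thus a strict local minimizer, so each restriction has at most one. Since $f$ is coercive, this proves the first assertion. The last assertion follows from Theorem 4.4(b), applied to $f-t$.

Suppose that $\phi$ is strictly increasing and $\phi\circ f$ is convex. Then $\theta(\tau)=\phi(f(0,\tau))$ is convex and strictly increasing near $\tau=0$. It has a second-order expansion at almost every $\tau$. On a smaller interval, $\theta'$ lies between positive constants and $\theta''$ is integrable.

The map $\tau\mapsto f(0,\tau)$ is a local diffeomorphism. So $\phi$ has second-order expansions at the corresponding values, with $\phi'$ between positive constants. At these points, convexity requires

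$$\phi'\nabla^2f+\phi''\nabla f\nabla f^T\succeq0.$$

Taking determinants gives $\phi'\det\nabla^2f+\phi''S\ge0$. As $\tau\to0$ with $\tau\ne0$, we have $\det\nabla^2f(0,\tau)\to-\epsilon^2$ and $0<S(0,\tau)\le C\tau^2$. Hence $\phi''\ge c/\tau^2$, and

$$\theta''=\phi'f_{22}+\phi''f_2^2\ge c/\tau^2$$

for almost every small $\tau$. This contradicts the integrability of $\theta''$. □

Theorem 4.4(c) concerns descriptions in the original variables. We have not determined whether every smooth algebraic convex body is the projection of a set defined by convex polynomials. Nor have we found the exact condition at infinity under which the ball in Theorem 4.4(b) can be replaced by $\mathbb R^n$.
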